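# Leading an Ad Hoc Teammate Under Perception Noise: Three Types Make Exact Optimality Uncomputable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ad hoc agent that leads a teammate of unknown type has to learn that type from the teammate's actions. When these actions are seen perfectly and the number of types is fixed, leading optimally takes polynomial time. Agmon, Barrett and Stone asked what happens under perception noise. We study two-agent teams in which the teammate reacts to the leader's last action, one leader action is best in the long run for every type, and the leader minimizes the expected cost of getting there. The leader does not observe utilities, and each action it sees is replaced by a uniformly random one with a fixed rational probability $\varepsilon\in(0,1)$.

We prove that, for every such $\varepsilon$, no algorithm computes an optimal first action from the utility matrix. This holds when the teammate is equally likely to be any of the three reactive types in the experiments of Agmon et al. Three types are necessary: with two, an optimal policy can be found in polynomial time. For any fixed number of types, a $2^{-N}$-optimal action can be found in time polynomial in the input size and $N$. With three types, the dependence on $N$ cannot be reduced to $N^{\kappa}$ for any $\kappa<1$ on a multitape Turing machine.

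**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** Ad hoc teamwork, perception noise, undecidability

## 1. INTRODUCTION

Ad hoc teamwork is cooperation between agents that have had no chance to agree on a protocol [14]. One of its basic problems is *leading*. A well-informed agent plays a repeated common-payoff game with a teammate that merely reacts to what it has just seen, and tries to bring the team to its best joint action at the lowest cost. When the teammate's rule is known, this is a shortest path problem [15, 2].

Agmon, Barrett and Stone [1] allowed the rule to be uncertain. Their algorithm, REACT, ranks actions first by the expected long-run utility and then by the expected cost of reaching it. Their experiments use three reactive types: the best response agent (br), the second-best response agent (2br), and a best response agent that avoids action 1 (av1). They close by proposing to study a leader that may misperceive its teammate's actions.

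This looks like a mild extension. The teammate stays deterministic, its type never changes, and the leader's belief is described by a few integer counts. Known results for models of this kind are encouraging, since their values can be approximated [6, 7], unlike those of general POMDPs [9].

In this paper we show that exactly optimal leading does not survive the extension. For two agents, the types br, 2br and av1, a uniform prior, and uniform noise of any fixed rational rate in $(0,1)$, an optimal first action is uncomputable (Theorem 5). The utility matrix is the only input. The reduction cannot design transition probabilities, observation probabilities or teammate rules, and it cannot forbid any action.

We then locate the boundary within the same model. Two types can be handled exactly in polynomial time (Theorem 7). Any fixed number of types can be handled to $N$ bits of accuracy in time polynomial in the input size and $N$ (Theorem 8), and a polynomial dependence on $N$ is unavoidable (Theorem 6). Both lower bounds are unconditional.

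## 2. BACKGROUND

We use the two-agent setting of [1]. The ad hoc agent $A$ has $x$ actions, its teammate $B$ has $y$ actions, and they share an integer utility matrix $M$ with largest entry $m^*$. The *cost* of a joint action is $c(a,b)=m^*-M(a,b)$.

A *type* $i$ is a map $f_i$ from actions of $A$ to actions of $B$. If $A$ played $u$ in the previous round, then $B$ now plays $f_i(u)$. If $A$ now plays $v$, we say that it *moves* from $u$ to $v$, at cost
$$c_i(u,v)=c(v,f_i(u)).$$
Agent $A$ starts at a given action $a_0$. In row $u$ of $M$, type br picks the best column, 2br picks the second best, and av1 picks the best column other than $b_1$. Agent $A$ knows $M$ and a prior over the types.

We restrict attention to matrices with a *goal action* $a^*$. This means that $m^*$ occurs only in row $a^*$, and that for each type $i$ the joint action $(a^*,f_i(a^*))$ is better than every other joint action possible with that type. Repeating $a^*$ is then the optimal steady cycle for every type, and it is always reachable. Only REACT's second criterion remains: minimize the expected total cost up to and including the first round in which $A$ plays $a^*$. Every earlier round costs at least 1.

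No noise model is specified in [1], so we adopt a simple one. Fix a rational $\varepsilon\in(0,1)$. After each round, $A$ independently sees $B$'s true action with probability $1-\varepsilon$, and otherwise sees a uniformly random action of $B$. It does not see the utility, which could give the true action away. Put
$$\gamma=\varepsilon/y,\qquad \lambda=1+(1-\varepsilon)y/\varepsilon .$$
The true action is seen with probability $\gamma\lambda$, and each other action with probability $\gamma$. The *score* $z_i$ of type $i$ is the number of observations that matched its prediction. Its posterior probability is proportional to its prior probability times $\lambda^{z_i}$.

For nonnegative weights $w$ on the types, let $V(u,w)$ be the infimum over policies of $\sum_i w_i\,\mathbb E_i[\text{total cost from }u]$. Then $V$ is positively homogeneous in $w$, and $V(a^*,w)=0$. For $u\ne a^*$ we have $V(u,w)=\min_v Q(u,w,v)$, where
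$$Q(u,w,v)=\sum_i w_i c_i(u,v)+\sum_o V(v,w^{u,o}),\qquad w^{u,o}_i=w_i\,\gamma\,\lambda^{[o=f_i(u)]}. \tag{1}$$
A move is *optimal* if it attains the minimum. Costs are nonnegative, so unrolling (1) shows that always making optimal moves is an optimal policy. At a probability vector $p$, a move is *$\delta$-optimal* if $Q(u,p,v)\le V(u,p)+\delta$.

Without noise, the belief over $r$ types is always the prior restricted to a subset. The problem then has at most $x2^r$ states, and is solvable in polynomial time for fixed $r$.

## 3. MIN-SUM SYSTEMS

We first describe the recurrence that the leader's expected costs will be made to follow. A *min-sum system* consists of a finite set $\Sigma$ of symbols and, for each $q\in\Sigma$, a bit $\beta(q)$ and a nonempty set $\Gamma(q)\subseteq\Sigma^2$. It defines integers
$$\mu_0(q)=\beta(q),\qquad \mu_{n+1}(q)=\min_{(q',q'')\in\Gamma(q)}\big(\mu_n(q')+\mu_n(q'')\big).$$
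Given two distinguished symbols $q_1,q_2$, write $\Delta_n=\mu_n(q_1)-\mu_n(q_2)$.

A *stack machine* is a finite program with finitely many binary stacks, initially empty. An instruction either pushes a bit and jumps, or pops a stack and branches on the result (0, 1 or empty). There are also two halting instructions, *accept* and *reject*, which jump to themselves. With two stacks per tape, these machines simulate multitape Turing machines with constant-factor slowdown.

The following lemma combines two known ideas: the stack encoding of Siegelmann and Sontag [13], and the simulation of subtraction by monotone recurrences used by Balaji et al. [3]. All lemmas and theorems are proved in the appendix.

**Lemma 1.** *From a stack machine $P$ one can construct, in polynomial time, a min-sum system, symbols $q_1,q_2$, and a polynomially bounded integer $d$ with the following property. If $P$ is at accept after $t$ steps, then $\Delta_{td+1}=-4^t$. If it is at reject, then $\Delta_{td+1}=4^t$. Every other $\Delta_n$ is zero.*

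## 4. LEADING WITH THREE TEAMMATE TYPES

Number the types $0=$ 2br, $1=$ br and $2=$ av1, and let them be equally likely. Type av1 imitates br, except when the best response is $b_1$, in which case it imitates 2br. The matrix can therefore decide, row by row, which of the two it sides with.

We use the contest between br and 2br as a source of coin flips, and the amount by which av1 trails them as a counter. On most observation sequences the leader soon finishes. On the others, the counter first rises to a random height and then falls to zero. The expected cost of a fall from height $n$ encodes $\mu_n$.

### 4.1 The Utility Matrix

Take a min-sum system with distinguished symbols $q_1,q_2$. Add two *loading symbols* $\ell_1,\ell_2$, with $\beta(\ell_\sigma)=0$ and $\Gamma(\ell_\sigma)=\{(\ell_\sigma,q_\sigma)\}$ for $\sigma=1,2$. A *rule of $q$* is a triple $e=(q,e_L,e_R)$ with $(e_L,e_R)\in\Gamma(q)$. The rule of $\ell_\sigma$ is the *loading rule* $e^\sigma$. All other rules are *ordinary*.

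Table 1 lists the actions of $A$, with one action $S_q$ per symbol and three actions $C_e,F_{e,L},F_{e,R}$ per rule. It also specifies arcs between actions, a fee $\varphi$, and numbers $h_i$. We call $X_L,X_R,Y,Z_0,Z_1$ the *exits*.

| Action $u$ | Arcs from $u$ to | $\varphi(u)$ | $h_0(u)$ | $h_1(u)=h_2(u)$ |
|---|---|---|---|---|
| $a_0$ | $C_{e^1},\ C_{e^2}$ | 100 | 72 | 168 |
| $S_q$ | $Y,\ Z_{\beta(q)}$, and $C_e$ for each rule $e$ of $q$ | 100 | 72 | 30 |
| $C_e$ | $F_{e,L},\ F_{e,R}$ | 20 | 52 | 150 |
| $F_{e,L}$ | $S_{e_L},\ X_L$ | 20 | 50 | 130 |
| $F_{e,R}$ | $S_{e_R},\ X_R$ | 22 | 30 | 130 |
| $X_L$ | $a^*$ | 20 | 30 | 112 |
| $X_R$ | $a^*$ | 20 | 10 | 112 |
| $Y$ | $a^*$ | 20 | 400 | 10 |
| $Z_\beta$ | $a^*$ | 20 | $100+\beta$ | 110 |
| $a^*$ | none | 2 | 0 | 0 |

Table 1: *The actions of the ad hoc agent.*

The following actions are *marked*: $a_0$, the actions $S_{\ell_\sigma}$ and $C_{e^\sigma}$, and the actions $F_{e,L},F_{e,R}$ of every ordinary rule. All others are *plain*.

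Agent $B$ has the action $b_1$, a separate action $u''$ for every action $u$ of $A$, and a separate action $u'$ for every plain $u$. For marked $u$ we write $u'=b_1$. We give $B$ additional dummy actions until $\lambda\ge1000$. Let $H=\lceil2000\lambda^{30}\rceil$ and $M=H-c$, where:

1. $c(v,v')=\varphi(v)-2$ and $c(v,v'')=\varphi(v)-1$ for every $v$.
2. $c(v,b_1)=\varphi(v)$ for every plain $v\neq a^*$.
3. For every arc $u\to v$ with $v\ne a^*$, $c(v,u'')=\varphi(v)$. If $u$ is plain, then also $c(v,u')=\varphi(v)$.
4. For every exit $u$, $c(a^*,u'')=h_0(u)$ and $c(a^*,u')=h_1(u)$.
5. All remaining entries of $c$ equal $H$.

The construction takes polynomial time. Call a move *regular* if it follows an arc or repeats the current action.

**Proposition 2.** *The matrix has goal action $a^*$. In reply to $u$, br plays $u'$ and 2br plays $u''$. Type av1 plays $u'$ if $u$ is plain and $u''$ if $u$ is marked. Moreover:*

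- *(a) An arc into $v\ne a^*$ costs $\varphi(v)$ under every type, except that an arc into $C_{e^\sigma}$ costs 18 under br.*
- *(b) The arc from an exit $u$ to $a^*$ costs $h_i(u)$ under type $i$.*
- *(c) Repeating $u$ costs at least $\varphi(u)-2$.*
- *(d) A move that is not regular costs $H$ under 2br.*

Indeed, the two entries in item 1 are the strictly smallest and second smallest costs in their row, which gives the replies. The costs can then be read from the list. The exception in (a) arises because the arcs into $C_{e^\sigma}$ are the only arcs with both ends marked. Finally, repeating $a^*$ costs 0 or 1, and all other entries of $c$ are at least 10.

### 4.2 How the Ad Hoc Agent Behaves

The leader is free to leave the arcs, or to repeat an action in order to gather evidence. The next lemma shows that it does neither in the situations we need. Apart from the choice of a rule, its move depends only on which types are currently most likely.

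A type is *on top* if its score is maximal. Let $j=1$ if type 0 is on top, and $j=0$ otherwise. Let $k\in\{0,1,2\}$ count the types among 1 and 2 that are on top. The *lag* is $\max_i z_i-z_0$.

**Lemma 3.** *If the lag is at most 4, every optimal move is as follows.*

- *From $a_0$ with $(j,k)=(1,2)$: to $C_{e^1}$ or $C_{e^2}$.*
- *From $C_e$: to $F_{e,R}$ if $j=1$, and to $F_{e,L}$ if $j=0$.*
- *From $F_{e,D}$, where $D\in\{L,R\}$: to $X_D$ if $j=1$, and to $S_{e_D}$ if $j=0$.*
- *From $S_q$: to $Y$ if $j=0$; to $C_e$ for some rule $e$ of $q$ if $(j,k)=(1,1)$; and to $Z_{\beta(q)}$ if $(j,k)=(1,2)$.*
- *From an exit: to $a^*$.*

The choice of a rule supplies the minimum in the min-sum recurrence. The sum comes from two equally likely observation patterns that restore the tie between br and 2br. One ends at $S_{e_L}$ and the other at $S_{e_R}$. Every other pattern leads to an exit, at a cost that cancels when the two first moves are compared.

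**Lemma 4.** *Let $\mathbf 1=(1,1,1)$ and $g=(y-2)\gamma^3\lambda$. Then $\gamma^3\le g<1$, and*
$$Q(a_0,\mathbf 1,C_{e^1})-Q(a_0,\mathbf 1,C_{e^2})=\sum_{n\ge1}g^{2n}\Delta_n. \tag{2}$$
*Every other first move $v$ has $Q(a_0,\mathbf 1,v)\ge V(a_0,\mathbf 1)+282$.*

For example, take $\Sigma=\{q_1,q_2\}$ with $\Gamma(q)=\{(q,q)\}$, $\beta(q_1)=0$ and $\beta(q_2)=1$. Then $\Delta_n=-2^n$, and (2) equals $-2g^2/(1-2g^2)$. The move to $C_{e^1}$ is strictly better, although the two moves are equally good against each type taken alone.

### 4.3 The Lower Bounds

By Lemmas 1 and 4, the leader's first move predicts the outcome of an arbitrary computation.

**Theorem 5.** *Fix a rational $\varepsilon\in(0,1)$, and let the teammate be br, 2br or av1 with equal probability. No algorithm returns an optimal first action for every integer utility matrix with a goal action. It is also undecidable whether a given first action is optimal.*

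The simulation is efficient, so it also limits how quickly optimality can be approached. Write $|M|$ for the encoding length of $M$.

**Theorem 6.** *In the setting of Theorem 5, let $0<\kappa<1$. No multitape Turing machine, given $M$ and a positive integer $N$ in binary, returns a $2^{-N}$-optimal first action in time $\mathrm{poly}(|M|)\cdot N^{\kappa}$.*

## 5. TRACTABLE CASES

We now show that the number of types in Theorem 5 is the smallest possible, and that Theorem 6 is tight up to the exponent of $N$. In this section $\varepsilon$ is fixed and $M$ has a goal action. The types are arbitrary maps $f_i$, given as tables, and the prior is any positive rational probability vector. Both are part of the input.

With two types, a large score difference means that one type is almost certain, and further observations become worthless. Only a bounded range of differences then needs to be considered.

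**Theorem 7.** *With two types, the optimal expected cost and an optimal policy can be computed exactly in polynomial time.*

With three types, a score difference can grow while two types remain tied, as in Section 4. A type that trails far behind contributes little to the expected cost, however, so discarding it causes only a small error.

**Theorem 8.** *For every fixed number $r$ of types, a $2^{-N}$-optimal first action can be computed in time polynomial in the input size and $N$.*

The same algorithm applies in later rounds, with the posterior as its prior.

## 6. RELATED WORK

Stone et al. [14] posed the general ad hoc teamwork problem. Leading was studied for one known teammate by Stone, Kaminka and Rosenschein [15], and for several by Agmon and Stone [2]. The closest work is that of Agmon, Barrett and Stone [1], from which we take the objective, the three types and the question about noise. All three papers on leading assume that actions are perceived correctly.

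Madani, Hanks and Condon [9] proved undecidability results for infinite-horizon POMDPs. They build on probabilistic automata, whose hidden state changes at random. Our problem has deterministic transitions and noisy observations, so it is a quasi-deterministic POMDP [5]. It can also be viewed as a multiple-environment MDP [11] with a prior and environment-dependent costs.

For such models, Bordais and Raskin [6] approximate parity values. Fijalkow et al. [7] approximate reachability values in the larger class of posterior-deterministic POMDPs. We know of no published result showing that optimal actions are uncomputable in these classes. Theorem 5 shows this for the expected-cost objective, with three hypotheses and a symmetric observation channel.

The idea of discarding unlikely hypotheses, used for Theorem 8, appears in both [6] and [7]. The bounded region used for Theorem 7 is analogous to the continuation region of Wald's sequential test [16].

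Balaji et al. [3] simulated counter programs by value iteration to prove that finite-horizon MDPs with a binary horizon are EXPTIME-complete. Lemma 1 is a variant of their simulation, and we do not regard it as a contribution. Piribauer and Baier [10] encoded linear recurrences in values indexed by a randomly loaded counter, obtaining Positivity-hardness for one-counter MDPs and related problems. Our loading symbols follow that idea. Both reductions design the transition structure freely. The new step here is to obtain the recurrence from a utility matrix alone, through the leader's own optimal reactions to noise.

## 7. CONCLUSIONS AND FUTURE WORK

We studied the expected cost of leading one reactive teammate to a goal action under uniform perception noise, with utilities unobserved. Exact optimization takes polynomial time for two types and is uncomputable for br, 2br and av1 together. Hence no extension of REACT to this setting can always be optimal. For a fixed number of types, approximation in time polynomial in the number of accuracy bits is achievable, and only the polynomial can be improved.

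The lower bounds rely on very small differences in expected cost, so they do not prevent good performance in practice. We have not determined whether the optimal cost can be compared with a given rational threshold, or whether the uncomputability persists under random perturbations of the matrix. The other extension proposed in [1], uncertainty about the utilities themselves, is also not addressed here.

## APPENDIX

### A. Proof of Lemma 1

**One step as a circuit.** Encode a stack with bits $\theta_1\dots\theta_m$, top first, as $s=\sum_i(2\theta_i+1)4^{-i}$. The empty stack has $s=0$. A stack with top bit 0 has $s\in[1/4,1/2)$, and one with top bit 1 has $s\in[3/4,1)$. A configuration is the vector of these numbers, together with a 0/1 indicator $\chi_I$ for each instruction $I$.

We use $\omega=\sum_I\chi_I$ in place of the constant 1. For each stack put
$$\nu=\min(4s,\omega),\qquad \tau=\min(\max(4s-2\omega,0),\omega).$$
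The indicators of "empty", "top bit 0" and "top bit 1" are $\omega-\nu$, $\nu-\tau$ and $\tau$.

The indicator that a given branch of a pop instruction $I$ is taken is the minimum of $\chi_I$ and one of these three. For any other instruction, the indicator of its only branch is $\chi_I$. The new value of $\chi_J$ is the sum of the indicators of the branches leading to $J$.

The new value of $s$ is $\sum_I\min(\chi_I,s^I)$. Here $s^I\in[0,1]$ equals $(s+(2\theta+1)\omega)/4$ if $I$ pushes $\theta$ on this stack, $4s-\nu-2\tau$ if $I$ pops it, and $s$ otherwise.

Let $\Psi$ be four times this update map. The factor 4 removes the only division. Also $0=\xi-\xi$ and $\max(\xi,0)=\xi-\min(\xi,0)$. So $\Psi$ is computed by a polynomial-size circuit with binary gates $+,-,\min$ and no constants. Such a circuit is positively homogeneous. Hence $\Psi^t$ maps the initial configuration to $4^t$ times the configuration after $t$ steps.

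**Feedback.** Using $\min(\xi,\xi)$ to copy values, arrange the circuit in layers $0,\dots,d$, with $d\ge2$, so that each layer reads only the preceding one. Identify the output layer with the input layer. Regard all gates as registers that are updated simultaneously.

Put the initial configuration, a 0/1 vector, in layer 0, and put zeros elsewhere. At time $n$ only layer $n\bmod d$ can be nonzero. At time $td$, layer 0 holds $4^t$ times the configuration after $t$ steps. Add an output register, initially zero, that is updated to the difference $\chi_{\rm reject}-\chi_{\rm accept}$ of two registers in layer 0. Its value at time $n$ is the required $\Delta_n$.

**Removing subtraction.** For each register $\rho$ introduce symbols $\rho^+,\rho^-$. Let $\beta(\rho^+)$ be its initial value and let $\beta(\rho^-)=0$. Define $\Gamma$ as follows.

| Update of $\rho$ | $\Gamma(\rho^+)$ | $\Gamma(\rho^-)$ |
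|---|---|---|
| $\xi+\zeta$ | $\{(\xi^+,\zeta^+)\}$ | $\{(\xi^-,\zeta^-)\}$ |
| $\xi-\zeta$ | $\{(\xi^+,\zeta^-)\}$ | $\{(\xi^-,\zeta^+)\}$ |
| $\min(\xi,\zeta)$ | $\{(\xi^+,\zeta^-),(\xi^-,\zeta^+)\}$ | $\{(\xi^-,\zeta^-)\}$ |

By induction on $n$, register $\rho$ holds $\mu_n(\rho^+)-\mu_n(\rho^-)$ at time $n$. Take $q_1=\rho^+$ and $q_2=\rho^-$ for the output register $\rho$. ∎

### B. Proof of Lemma 3

By homogeneity, take $w_i=\lambda^{z_i-\max z}$. The types on top have weight 1, and the others have total weight at most $2/\lambda$.

**Step 1: if the lag is at most 30, every optimal move is regular.** From every action there is a path of arcs to $a^*$ that costs at most 400 under each type. From an exit it is the single arc, and otherwise it is the path with fewest arcs through $X_L$ or $X_R$. Thus $V\le1200$. By Proposition 2(d), a move that is not regular has $Q\ge\lambda^{-30}H\ge2000$.

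**Step 2: the numbers $h_i$ bound the cost of regular paths from below.** For each regular move $u\to v$, the next table gives a lower bound on $c_i(u,v)+h_i(v)$. The first coordinate is for type 0, and the second is for each of types 1 and 2.

| From | Along arcs | Repeating |
|---|---|---|
| $a_0$ | $C$: (72, 168) | (170, 266) |
| $S_q$ | $C$: (72, 168); $Y$: (420, 30); $Z$: (120, 130) | (170, 128) |
| $C_e$ | $F_R$: (52, 152); $F_L$: (70, 150) | (70, 168) |
| $F_{e,L}$ | $X_L$: (50, 132); $S$: (172, 130) | (68, 148) |
| $F_{e,R}$ | $X_R$: (30, 132); $S$: (172, 130) | (50, 150) |
| exit $u$ | $a^*$: $(h_0(u),h_1(u))$ | $(h_0(u)+18,\ h_1(u)+18)$ |

Comparison with Table 1 gives $h_i(u)\le c_i(u,v)+h_i(v)$ in every case. So a sequence of regular moves from $v$ to $a^*$ costs at least $h_i(v)$ under type $i$.

**Step 3: a lower bound on $Q$.** Suppose the lag is at most 4. Let $A$ make a regular move $u\to v$ and then make optimal moves. The lag grows by at most one per round. By Step 1, the next 23 moves are therefore regular, whatever $A$ observes.

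If $A$ reaches $a^*$ within these moves, it pays at least $h_i(v)$ from $v$ onward under type $i$. Otherwise it pays at least $23\cdot18>400\ge h_i(v)$. Hence
$$Q(u,w,v)\ge\sum_iw_i\big(c_i(u,v)+h_i(v)\big).$$
In particular, a move whose entry in Step 2 is $(\xi,\zeta)$ has $Q\ge j\xi+k\zeta$.

**Step 4: comparison with fixed paths.** In each case below, we give a path that starts with a move allowed by the lemma, ignores all observations, and ends by moving to $a^*$. The fourth column bounds from above its cost summed over the types on top. The fifth bounds from below, by Step 3, the $Q$-value of every regular move that the lemma excludes. Here $h_i$ is evaluated at the current action.

| From | $(j,k)$ | Path | Cost on top | Excluded moves |
|---|---|---|---|---|
| $a_0$ | (1, 2) | $C,F_R,X_R$ | 420 | 702 |
| $C_e$ | $(1,k)$ | $F_R,X_R$ | $52+154k$ | $70+150k$ |
| $C_e$ | $(0,k)$ | $F_L,S,Y$ | $150k$ | $152k$ |
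| $F_{e,D}$ | $(1,k)$ | $X_D$ | $h_0+132k$ | $h_0+18+132k$ |
| $F_{e,D}$ | $(0,k)$ | $S,Y$ | $130k$ | $132k$ |
| $S_q$ | $(0,k)$ | $Y$ | $30k$ | $128k$ |
| $S_q$ | (1, 1) | $C,F_R,X_R$ | 246 | 250 |
| $S_q$ | (1, 2) | $Z_{\beta(q)}$ | 381 | 408 |
| exit | any | direct | $jh_0+kh_1$ | $jh_0+kh_1+18$ |

We have $k\le2$ always, and $k\ge1$ when $j=0$. So the fifth column exceeds the fourth by at least 2 in every row. Each listed path costs at most 540 under any type, so the types not on top add at most $1080/\lambda<2$ to its weighted cost. Every excluded move is thus strictly worse than the listed path. ∎

### C. Proof of Lemma 4

The number $g$ is the product of $(y-2)\gamma$, $\gamma\lambda$ and $\gamma$, each less than 1. It is at least $\gamma^3$ because $y\ge3$ and $\lambda\ge1$.

At the start all three types are on top, so $V(a_0,\mathbf 1)\le420$. By Appendix B, every first move other than those to $C_{e^1},C_{e^2}$ has $Q\ge702$. This proves the last claim.

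For (2), put $w^{(n)}=(1,1,\lambda^{-n})$, which corresponds to scores $(0,0,-n)$ up to a common shift. Let $W_n(q)=V(S_q,w^{(n)})$. By Lemma 3,
$$W_0(q)=380+\beta(q),\qquad W_n(q)=\min_{e\text{ a rule of }q}Q(S_q,w^{(n)},C_e)\quad(n\ge1). \tag{3}$$

**Following one rule.** Suppose $A$ follows an arc $u\to C_e$ with weights $w^{(n)}$ and then makes optimal moves. Assume $n\ge1$ if $e$ is ordinary, and $n\ge0$ if $e$ is a loading rule. The lag starts at zero, so Lemma 3 governs the next four decisions.

The first three observations concern $B$'s replies to $u$, to $C_e$, and to the chosen $F_{e,D}$. Agent $A$ knows the first when it leaves $C_e$, the first two when it leaves $F_{e,D}$, and all three at the following decision. Write $+$ for an observation matching br, $-$ for one matching 2br, and $\circ$ for any of the other $y-2$ observations. By the choice of marked actions:

- For an ordinary rule, av1 agrees with br in the first two replies and with 2br in the third.
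- For a loading rule, av1 agrees with 2br in the first two replies and with br in the third.

After one or two observations, therefore, $z_2=z_1-n$ for an ordinary rule and $z_2=z_0-n$ for a loading rule. In both cases $j=1$ exactly when $z_0\ge z_1$.

By Lemma 3, $A$ chooses $F_{e,L}$ if the first observation is $+$, and $F_{e,R}$ otherwise. It continues to $S_{e_D}$ if the first two observations are $(+,+)$, $(+,\circ)$ or $(\circ,+)$. Otherwise it finishes through $X_D$.

If it continues, then after the third observation $z_1>z_0$, and it finishes through $Y$, with exactly two exceptions:
$$(+,\circ,-)\ \text{ ends at }S_{e_L},\qquad(\circ,+,-)\ \text{ ends at }S_{e_R}.$$
Each of these patterns consists of $y-2$ observation sequences. By (1), each such sequence turns $w^{(n)}$ into
$$\gamma^3(\lambda,\lambda,\lambda^{2-n})=\gamma^3\lambda\,w^{(n-1)}\quad\text{if $e$ is ordinary},$$
$$\gamma^3(\lambda,\lambda,\lambda^{-n})=\gamma^3\lambda\,w^{(n+1)}\quad\text{if $e$ is a loading rule}.$$
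Unrolling (1) and using homogeneity gives
$$Q(u,w^{(n)},C_e)=\alpha_n+g\big(W_{n-1}(e_L)+W_{n-1}(e_R)\big)\quad\text{for ordinary }e, \tag{4}$$
$$Q(u,w^{(n)},C_e)=\alpha'_n+g\big(W_{n+1}(e_L)+W_{n+1}(e_R)\big)\quad\text{for loading }e. \tag{5}$$

The terms $\alpha_n,\alpha'_n$ collect the weighted cost of the first three moves on all patterns, and of the remaining moves on the patterns that finish through $X_D$ or $Y$. Under each type, the probability of a pattern depends only on whether $e$ is ordinary or loading. By Proposition 2, the same holds for the costs of these moves. Thus $\alpha_n$ and $\alpha'_n$ do not depend on $u$ or $e$.

**Falling counter.** Define $\Lambda_0=380$ and $\Lambda_n=\alpha_n+2g\Lambda_{n-1}$. Induction using (3) and (4) gives
$$W_n(q)=\Lambda_n+g^n\mu_n(q)\qquad(q\in\Sigma).$$
In particular, $W_n(q_1)-W_n(q_2)=g^n\Delta_n$.

**Rising counter.** Let $E_0$ be the left side of (2), and let $E_n=W_n(\ell_1)-W_n(\ell_2)$ for $n\ge1$. Each loading symbol has a single rule, so (3) and (5) give
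$$E_n=g\big(E_{n+1}+g^{n+1}\Delta_{n+1}\big)\qquad(n\ge0).$$
Therefore $E_0=\sum_{n=1}^{t}g^{2n}\Delta_n+g^tE_t$ for every $t\ge1$. Since $|E_t|\le1200$ and $g<1$, letting $t\to\infty$ proves (2). ∎

### D. Proofs of Theorems 5 and 6

Given a stack machine $P$, let $M_P$ be the matrix of Section 4.1 for the system of Lemma 1. By Lemmas 1 and 4:

- If $P$ accepts, the only optimal first action is $C_{e^1}$.
- If $P$ rejects, the only optimal first action is $C_{e^2}$.
- If $P$ never halts, both are optimal.

**Theorem 5.** No decidable set contains all accepting machines and no rejecting machine [12]. An algorithm that always returns an optimal first action would give such a set, namely the machines $P$ for which it returns $C_{e^1}$ on $M_P$. A procedure deciding whether a given action is optimal would give such an algorithm, by trying every action. ∎

**Theorem 6.** Choose $\kappa<\kappa'<1$. By the time hierarchy theorem for multitape machines [8], some language is decidable in time $O(2^m)$ on inputs of length $m$, but not in time $O(2^{\kappa'm})$.

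For an input of length $m$, build a stack machine $P$ of size $O(m)$ that pushes the input and then decides its membership. It halts within a known number $T=O(2^m)$ of steps. All nonzero terms of (2) have the same sign, and $|\Delta_{Td+1}|\ge1$. Under the prior $\mathbf 1/3$, every nonoptimal first action therefore loses at least
$$g^{2(Td+1)}/3\ \ge\ (\varepsilon/y)^{6(Td+1)}/3 .$$
This exceeds $2^{-N}$ for
$$N=6(Td+1)\lceil\log_2(y/\varepsilon)\rceil+2\ \le\ 2^m\,\mathrm{poly}(m).$$
So a $2^{-N}$-optimal first action for $M_P$ decides membership. A machine as in the theorem would do this in time $\mathrm{poly}(m)\,2^{\kappa m}=O(2^{\kappa'm})$, a contradiction. ∎

### E. Proofs of Theorems 7 and 8

We use the following standard fact about stochastic shortest paths [4]. Consider a finite MDP with rational data and nonnegative costs. Suppose every state has an action that terminates surely, and every other action costs at least 1. Then the optimal costs and an optimal stationary policy are computable by linear programming, and hence in polynomial time.

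Let $\bar c\ge1$ bound all costs, and let $p_{\min}$ be the smallest prior probability. Note that $\lambda\ge1/\varepsilon>1$.

**Theorem 7.** Call the types 1 and 2. Let $\mathrm{dist}(u)$ be the least $c_1$-cost of a path from $u$ to $a^*$. Call a move $u\to v$ *tight* if $c_1(u,v)+\mathrm{dist}(v)=\mathrm{dist}(u)$. Moves that do not enter $a^*$ have positive cost, so every sequence of tight moves reaches $a^*$ in fewer than $x$ moves.

Suppose $w_1>x\bar c\,w_2$. Costs are integers, so a move that is not tight has
$$Q\ge w_1(\mathrm{dist}(u)+1)>w_1\mathrm{dist}(u)+x\bar c\,w_2\ge V(u,w).$$
Hence every optimal move is tight.

If $w_1>\lambda^x x\bar c\,w_2$, then the preceding hypothesis holds for the next $x$ rounds, whatever is observed. An optimal policy then follows a tight path on every observation sequence. Its cost is $\mathrm{dist}(u)$ under type 1. Under type 2 its cost is at least $\mathrm{dist}'(u)$, the least $c_2$-cost of a tight path from $u$ to $a^*$. Following a minimizing tight path attains both bounds, so
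$$V(u,w)=w_1\mathrm{dist}(u)+w_2\mathrm{dist}'(u).$$
Two shortest path computations give this value and the path. The same argument applies with the types exchanged.

Let $K$ be the least integer with $\lambda^{K-x}>x\bar c/p_{\min}$. It is polynomially bounded. Once $|z_1-z_2|=K$, the value and an optimal continuation are known. The score difference starts at zero and changes by at most one per round. What remains is an MDP on the pairs $(u,z_1-z_2)$ with $|z_1-z_2|\le K$, with known terminal costs on the boundary. Its size and bit length are polynomial, so the fact above applies. ∎

**Theorem 8.** Write $\|w\|=\sum_iw_i$. Moving directly to $a^*$ shows that $V(u,w)\le\bar c\|w\|$. Put
$$\theta=2^{-N}/r,\qquad T=\lceil2\bar c^{\,2}/\theta\rceil,\qquad\eta=\frac{\theta}{2\bar c(T+1)}.$$
Suppose $\tilde w$ is obtained from $w$ by zeroing coordinates of total weight at most $\eta\|w\|$. We claim that
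$$0\le V(u,w)-V(u,\tilde w)\le\theta\|w\|. \tag{6}$$

The first inequality holds because costs are nonnegative. For the second, follow an optimal policy for $\tilde w$ for $T$ rounds, and then play $a^*$ if it has not yet been played. Unfinished runs have paid at least $T$, so their $\tilde w$-weight is at most $\bar c\|w\|/T$. The final move adds at most $\bar c^{\,2}\|w\|/T$. The zeroed types contribute at most $\eta\bar c(T+1)\|w\|$. Each of these two terms is at most $\theta\|w\|/2$, which proves (6).

Now modify the process. After each observation, zero every positive weight that is at most $\eta/r$ times the total. Zeroed types pay nothing from then on, and the heaviest type is never zeroed. Let $\tilde V$ be the optimal value of the modified process. If $w$ has $s\ge1$ positive coordinates, then
$$0\le V(u,w)-\tilde V(u,w)\le(s-1)\theta\|w\|. \tag{7}$$

We prove (7) by induction on $s$. For $s=1$ the processes coincide. For $s>1$ they coincide until the first zeroing. Consider a history at which it occurs, with weights $w'$ just before zeroing. By (6) and the induction hypothesis, the optimal continuation value of the original process exceeds that of the modified one by an amount between 0 and $(s-1)\theta\|w'\|$. Under any policy these histories are disjoint events, so their masses $\|w'\|$ sum to at most $\|w\|$. Optimizing over the play before the first zeroing gives (7).

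In the modified process, surviving weights are within a factor $r/\eta$ of each other. Their score differences are therefore bounded by an integer $K=O(\log(r/(\eta p_{\min})))$, which is polynomial in the input size and $N$. After normalizing, a state consists of an action, the set of surviving types and their score differences. This gives an MDP with $O(x2^r(2K+1)^r)$ states and rational data of polynomial bit length, in which zeroed probability mass moves to the terminal state. For fixed $r$, we can thus compute $\tilde V$ in polynomial time.

Finally, replace $V$ by $\tilde V$ in (1). By (7), this underestimates each $Q(a_0,p,v)$ by at most $(r-1)\theta<2^{-N}$. An action that minimizes the estimate is $2^{-N}$-optimal. ∎
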